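# Exact controllability of anisotropic Allen–Cahn equations to the pure phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the anisotropic Allen–Cahn equation with a control acting on an arbitrarily small open set. Its flux is not differentiable at zero gradient, so the equation has no linearization at a pure phase. We first prove that its principal part, the Finsler heat equation, is globally null controllable in every dimension and in every time $T$, with the small-time cost $e^{C/T}$ of the linear heat equation. The anisotropy need not be close to a Euclidean one. We deduce local exact controllability of the Allen–Cahn equation to the pure phases, and global results for asymptotically quadratic potentials. Finally, we show that regularized optimal controls converge to exact controls of minimal norm.

## 1 Introduction

This paper asks whether an anisotropic phase field can be driven exactly into a pure phase by acting on a small part of the domain. The model is the scaled $L^2$-gradient flow of the energy
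$$\int_\Omega \varepsilon A(\nabla y)+\varepsilon^{-1}\psi(y)\,dx,\qquad A=\tfrac12\gamma^2,$$
where the norm $\gamma$ describes the anisotropy and the wells of $\psi$ are the pure phases. With a control $u$ on an open set $\omega\subset\Omega$, the state equation is
$$\varepsilon\partial_ty-\varepsilon\operatorname{div}A'(\nabla y)+\varepsilon^{-1}\psi'(y)=u1_\omega. \tag{1}$$
Its principal part is the Finsler heat equation [1, 22]
$$\partial_ty-\operatorname{div}A'(\nabla y)=u1_\omega. \tag{2}$$
Both are posed in $\Omega\times(0,T)$ with $y(0)=y_0$ and $A'(\nabla y)\cdot\nu=0$ on $\partial\Omega$.

Blank and Meisinger [3] consider (1) with $\omega=\Omega$ and minimize
$$\tfrac12\|y(T)-y_\Omega\|^2+\tfrac{\lambda}{2\varepsilon}\|u\|^2. \tag{3}$$
Here and below, norms without index are $L^2$-norms. Their main obstacle is that $A''$ has no limit at the origin unless $A$ is quadratic, while $\nabla y=0$ in the pure phases. They therefore regularize $A$, and they compute controls that steer the phase field close to various targets. Behind (3) lies the question whether the target can actually be reached. For a small set $\omega$ this question meets the same obstacle in a sharper form. Equation (2) is invariant under multiplication by constants, so it is just as nonlinear for small data as for large data.

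Null controllability of the linear heat equation is due to Lebeau and Robbiano [15] and to Fursikov and Imanuvilov [12]. For semilinear equations see [11, 12]. For quasilinear equations in several dimensions, local results are obtained in [10, 14, 17] by perturbing a linear equation. The paper [10] allows gradient-dependent diffusion and notes the difficulty of the global problem. Cîndea and Lacour [6] study isotropic fluxes $F(|\nabla y|)\nabla y$ and pass from approximate to exact controllability when free solutions vanish in finite time.

Neither mechanism is available for (2). One can view (2) as a linear equation with the matrix $A''(\nabla y)$. However, this matrix is merely bounded and measurable, and unique continuation can fail even for Hölder coefficients [18]. We are not aware of an earlier controllability result for (1) or (2) with a small set $\omega$ and a nonquadratic $A$.

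Our main result, Theorem 5.1, states that every $y_0\in L^2(\Omega)$ can be steered to $y(T)=0$ in (2), for any $\omega$ and any $T>0$, with
$$\|u\|\le e^{C(1+1/T)}\|y_0\|.$$
This order in $T$ is sharp already for the linear heat equation [19]. Theorems 5.3 and 5.4 give the consequences for (1). We work under the following hypotheses.

**Assumptions 1.1.**

a. The domain $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded, connected and smooth, and $\omega\subset\Omega$ is open and nonempty. The function $\gamma$ is a norm of class $C^\infty(\mathbb R^d\setminus\{0\})$, and $A''(p)$ is positive definite for $p\ne0$.

b. The potential $\psi\in C^3(\mathbb R)$ is bounded from below and satisfies $\psi''\ge-C_\psi$.

The anisotropies $\gamma(p)=\sum_l\sqrt{p^TG_lp}$ of Barrett, Garcke and Nürnberg [2] are admissible by [3, Lemma 4.1]. Our proof does not cover domains with corners or anisotropies that are not even.

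Under these assumptions $A'$ is odd, Lipschitz continuous and strongly monotone, and $A'(p)=A''(p)p$ for $p\neq0$. For square integrable data, (1) and (2) have unique solutions in $C([0,T];L^2)\cap L^2(0,T;H^1)$, see [4, 16].

The proof follows the philosophy of Coron's return method [7, 8]: we add a large solution that starts and ends near zero. It is built from radial solutions, on which (2) acts linearly. In Section 2 we arrange finitely many of them so that, wherever two have comparable size, their gradients are almost parallel and their frequencies differ. The nonlinear interaction is then small and confined to thin layers.

A standard Carleman estimate cannot absorb this interaction, because it loses half a derivative. In Section 3 we use the jump in frequency across the layers to construct a weight for which nothing is lost there. Section 4 closes a fixed point argument and restores the boundary and initial conditions. Section 5 derives exact controllability, and Section 6 returns to problem (3).

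## 2 Oscillating radial solutions and their envelopes

In Sections 2–4 only Assumptions 1.1.a are used. Fix balls $\omega_0\Subset\omega_1\Subset\omega$ and put $G=\Omega\setminus\overline{\omega_0}$. By [12, Lemma 1.1] (see also [7]) there is $\theta\in C^\infty(\mathbb R^d)$ with $\theta>0$ in $\Omega$, $\theta=0$ on $\partial\Omega$, and $\nabla\theta\ne0$ on the closure of a bounded neighbourhood $D$ of $\overline G$. Let $n=\nabla\theta/\gamma(\nabla\theta)$.

We work on $I=(-T,T)$ with $0<T\le1$. For large parameters $\Lambda$ and $s$ we set
$$\Phi=se^{\Lambda\theta},\qquad k=\Lambda\Phi,\qquad \kappa=\Lambda^{-1/2},\qquad L=\max_{\overline D}k,\qquad b=8L/T^2 .$$

All statements are understood for $\Lambda$ large and then for $sT$ large depending on $\Lambda$. The constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, do **not** depend on $\Lambda,s,T$. Further dependence is shown by an index. The symbol $o(\cdot)$ refers to $sT\to\infty$ with $\Lambda$ fixed. In particular, $bT=o(s^2)$ and $b=o(s^3)$.

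Let $\gamma^\circ$ be the dual norm. For $\xi\in\overline D$ put
$$\rho_\xi(x)=\gamma^\circ\big(x-\xi-r_0\gamma'(n(\xi))\big).$$
Then $\rho_\xi(\xi)=r_0$ and $\nabla\rho_\xi(\xi)=-n(\xi)$. Moreover, $r_0D^2\rho_\xi(\xi)+n(\xi)\otimes n(\xi)$ is uniformly positive definite. We may therefore fix $r_0>0$ so small that, for $|x-\xi|\le c$ and $\Delta=\theta(x)-\theta(\xi)$,
$$\Delta-C|x-\xi|^2\le\gamma(\nabla\theta(\xi))\,(r_0-\rho_\xi(x))\le\Delta-|x-\xi|^2+C\Delta^2. \tag{4}$$
We also use the metric $\mathrm d(x,\xi)=\Lambda|\theta(x)-\theta(\xi)|+\sqrt\Lambda\,|x-\xi|$.

**Lemma 2.1.** *There are constants $K,N$, finitely many points $x_j\in\overline D$ and numbers $k_j\asymp k(x_j)$ with the following properties. Put $\rho_j=\rho_{x_j}$, $U_j=\{\mathrm d(\cdot,x_j)<2K\}$ and $h_j^0=\Phi(x_j)+k_j(r_0-\rho_j)$.*

a) *Each $U_j$ meets at most $N$ of the sets $U_i$. On $U_j$ we have $k\asymp k_j$, $|x-x_j|\le C\kappa$ and $|h_j^0|\le C\Phi$.*

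b) *For each $x\in D$ there are two indices $j$ with $x\in U_j$ and $h_j^0(x)\ge\frac34\Phi(x)$. On $U_j\cap\{\mathrm d(\cdot,x_j)\ge K\}$ we have $h_j^0\le\frac18\Phi$.*

c) *If $i\le j$, $i'\le j'$, $(i,j)\ne(i',j')$ and $x\in U_i\cap U_j\cap U_{i'}\cap U_{j'}$, then $|k_i+k_j-k_{i'}-k_{j'}|\ge ck(x)$.*

*Proof.* We take $k_j=m_j\gamma(\nabla\theta(x_j))k(x_j)$ with $m_j\in[1,2]$. Write $\sigma=\Lambda(\theta(x)-\theta(x_j))$ and $\tau=\Lambda|x-x_j|^2$. For $\Lambda$ large, (4) gives on $U_j$
$$e^{-\sigma}\big(1+m_j(\sigma-C\tau)\big)\le h_j^0/\Phi\le e^{-\sigma}\big(2+m_j(\sigma-\tau)\big).$$
The left side is at least $3/4$ if $\mathrm d(x,x_j)\le c_0$, for a small constant $c_0$. The right side is negative unless $\sigma\ge\tau-2$. In that case $\mathrm d(x,x_j)\ge K$ forces $\sigma$ to be large, so the right side is at most $1/8$ for large $K$.

Let the $x_j$ form a maximal $c_0$-separated subset of $\overline D$, with each point listed twice. This gives b). Since $\mathrm d$-balls of any fixed radius have volume $\asymp\Lambda^{-(d+1)/2}$, we also obtain a).

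For c) we choose the $m_j$ one after another. Each expression in c) is a nontrivial integer combination of the frequencies. We deal with it when choosing the frequency of largest index that has a nonzero coefficient. This excludes at most $N^4$ intervals from $[1,2]$, and they do not cover $[1,2]$ if $c$ is small. ∎

Next we construct solutions whose size is essentially $\exp(h_j^0-bt^2)$.

**Lemma 2.2.** *There are complex solutions $W_j(\rho,t)$ of $\partial_tW=\partial_\rho^2W+\frac{d-1}\rho\partial_\rho W$ and smooth real functions $h_j$ such that, on $U_j\times(-2T,2T)$ and with $\rho=\rho_j(x)$,*
$$D_x^m(h_j-h_j^0+bt^2)=o(s)\quad(0\le m\le3),\qquad \partial_th_j,\ \nabla\partial_th_j=o(s^2),\qquad\partial_t^2h_j=o(s^3), \tag{5}$$
$$|W_j|\le Ce^{h_j},\qquad|\partial_\rho W_j|\asymp ke^{h_j},\qquad\partial_t^m\partial_\rho W_j=(2\mathrm ik_j^2)^m(1+o(1))\,\partial_\rho W_j\quad(m\le2N). \tag{6}$$

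*Proof.* The heat potential
$$W=\int_0^\infty\tau^{-d/2}\exp\Big(-\frac{\rho^2}{4\tau}+2\mathrm ik_j^2(t-\tau)-b(t-\tau)^2\Big)d\tau$$
solves the equation for $\rho>0$. Substituting $\tau=\sigma/k_j$ gives
$$W=k_j^{d/2-1}e^{2\mathrm ik_j^2t-bt^2}\int_0^\infty\sigma^{-d/2}e^{-k_jS(\sigma)}d\sigma,\qquad S(\sigma)=\frac{\rho^2}{4\sigma}+2\mathrm i\sigma-2\epsilon_1\sigma+\epsilon_2\sigma^2,$$
where $\epsilon_1=bt/k_j^2$ and $\epsilon_2=b/k_j^3$ are $o(1)$.

For $\epsilon_1=\epsilon_2=0$ the phase has the nondegenerate critical point $\sigma_0=\rho/(2+2\mathrm i)$, and $S(r\sigma_0)=\frac{1+\mathrm i}2\rho(r+r^{-1})$. Hence there is a nearby critical point $\sigma_*$ for small $\epsilon_1,\epsilon_2$. Its critical value $S_*(\rho,\epsilon_1,\epsilon_2)$ is analytic, with $S_*(\rho,0,0)=(1+\mathrm i)\rho$. We define
$$h_j=\Phi(x_j)-bt^2+k_j\big(r_0-\operatorname{Re}S_*(\rho_j,\epsilon_1,\epsilon_2)\big),$$
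and (5) follows by differentiation.

Deform the path of integration into the segment $(0,r_1\sigma_*]$, followed by the half-line $r_1\sigma_*+[0,\infty)$. On the half-line,
$$k_j\operatorname{Re}S\ge cr_1k_j-bt^2+b(\operatorname{Re}\sigma/k_j-t)^2,\qquad bt^2\le C_\Lambda k_j .$$
Its contribution is exponentially negligible if $r_1$ is large depending on $\Lambda$. On $(0,r_1]$ the function $r\mapsto\operatorname{Re}S(r\sigma_*)$ is strictly convex, with a nondegenerate minimum at $r=1$. By Laplace's method, the modulus of the integral over the segment and the integral of the modulus are both $\asymp k_j^{-1/2}e^{-k_j\operatorname{Re}S_*}$.

Differentiation in $\rho$ inserts the factor $-k_j\rho/(2\sigma)$. Applying $\partial_t^m$ inserts a polynomial, which equals $(2\mathrm ik_j^2)^m(1+o(1))$ on the segment. Thus a suitable constant multiple $W_j$ of $W$ satisfies (6). ∎

On $U_j$ we put
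$$Y_j=\operatorname{Re}W_j(\rho_j,t),\qquad n_j=-\nabla\rho_j,\qquad\alpha_j=-\operatorname{Re}\partial_\rho W_j,\qquad a_j=A''(n_j).$$
Then $\nabla Y_j=\alpha_jn_j$ and $A'(\nabla Y_j)=a_j\nabla Y_j$. Since $A'(\nabla\gamma^\circ(x))=x/\gamma^\circ(x)$, the operator $\operatorname{div}A'(\nabla\,\cdot\,)$ acts on functions of $\rho_j$ as the radial Laplacian, see [1, Theorem 1.1]. Consequently
$$\partial_tY_j=\operatorname{div}(a_j\nabla Y_j). \tag{7}$$
We also record that
$$n_j=n+O(\kappa),\qquad\nabla h_j=k_jn+O(\kappa k),\qquad|D^2h_j|+|D^3h_j|\le Ck. \tag{8}$$

Choose $\chi_j\in C_c^\infty(U_j;[0,1])$, independent of $s$ and equal to $1$ where $\mathrm d(\cdot,x_j)\le K$. Set
$$Y=\sum_j\chi_jY_j,\qquad\alpha=\sum_j\chi_j\alpha_j .$$
For $x\in D$ let $h\ge h_*$ be the two largest of the values $h_j(x,t)$ with $x\in U_j$. By Lemma 2.1,
$$\tfrac12\Phi\le h_*+bt^2\le h+bt^2\le C\Phi,\qquad h_j\le h_*-\tfrac14\Phi\ \text{ where }\mathrm d(\cdot,x_j)\ge K. \tag{9}$$
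In particular, the cutoffs of the two largest waves equal $1$. The function
$$g=1+\min\{h-h_*,\ k|\theta|\}$$
is of order one in the interaction layers and at the boundary, and it grows away from them. It satisfies $g\le C\Phi$, $|\nabla g|\le Ck$ and $\partial_tg=o(k^2)$. For the gradient bound, note that $\Lambda|\theta|\le C$ wherever the minimum is $k|\theta|$.

For $X=(x,t)\in\overline G\times\overline I$ let
$$Q_X=B(x,k(x)^{-1})\times(t-k(x)^{-2},t+k(x)^{-2}).$$
Let $\mathcal O$ be the union of the doubled cylinders $2Q_X$, so that $k\theta\ge-C$ on $\mathcal O$. We write $[f]_{X,p}=(|Q_X|^{-1}\int_{Q_X}|f|^p)^{1/p}$ and $[f]_X=[f]_{X,2}$. The functions $k$, $g$, $e^h$ and $e^{h_*}$ vary by bounded factors on $2Q_X$. In estimates of means, such weights are evaluated at $X$.

The next lemma shows that the sum of the waves is rarely small.

**Lemma 2.3.** *For all $X$ we have $\int_{Q_X}(ke^h/|\alpha|)^{1/(2N)}\le C|Q_X|$.*

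*Proof.* Fix the space variable. By (6), up to an error $o(ke^h)$, the vector $(k^{-2m}\partial_t^m\alpha)_{0\le m<2N}$ is a Vandermonde matrix applied to the numbers $-\frac12\chi_j\partial_\rho W_j$ and their conjugates. The nodes are $\pm2\mathrm ik_j^2/k^2$. There are at most $2N$ of them, and they are bounded and separated by Lemma 2.1. Hence the vector has length $\asymp ke^h$. In addition, $|k^{-4N}\partial_t^{2N}\alpha|\le Cke^h$.

After rescaling time by $k^2$, the time interval thus splits into a bounded number of intervals. On each of them one derivative of $\alpha$ of order less than $2N$ has modulus at least $cke^h$. Recall that $|f^{(m)}|\ge1$ on an interval, with $m\ge1$, implies $|\{|f|\le\epsilon\}|\le C_m\epsilon^{1/m}$, see [5]. So $\{|\alpha|\le\epsilon ke^h\}$ has relative measure at most $C\epsilon^{1/(2N-1)}$, which gives the claim. ∎

## 3 Weighted estimates for the linearized equation

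The matrix
$$a=\frac{\sum_j\chi_je^{h_j}a_j}{\sum_j\chi_je^{h_j}}$$
is a smooth, uniformly elliptic substitute for $A''(\nabla Y)$. We solve $\partial_tz-\operatorname{div}(a\nabla z)=f$ with a weight $\phi$ that is close to $h$ where $g$ is bounded and much smaller elsewhere. As in the work of Koch and Tataru [13], the weight is made more convex where the coefficients vary faster.

Let $F$ be the even function with $F(0)=0$ and $F''(\xi)=(1+\xi^2)^{-3/4}$. Its derivative is bounded. For small $c_1,\beta>0$ and each pair $J=(i,j)$ with $i\le j$, define on $U_i\cap U_j$
$$\xi_J=\begin{cases}h_i-h_j,&i<j,\\ c_1k_i\theta,&i=j,\end{cases}\qquad F_J(\xi)=c_1\Big(\beta^{-1}F(\beta\xi)+\Phi(x_i)F\big(\xi/\Phi(x_i)\big)\Big).$$
Then set
$$\phi_J=h_i-\tfrac12\xi_J+F_J(\xi_J),\qquad\phi=\beta^{-1}\log\sum_J\chi_i\chi_je^{\beta\phi_J}.$$
Until $\beta$ is fixed in Lemma 3.2, constants without index do not depend on it, and $\Lambda$ is large depending on $\beta$.

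**Lemma 3.1.** *The constant $c_1$ can be fixed so that the following holds on $\mathcal O$ for each $\beta\in(0,1)$.*

a) *$\phi\ge\frac12(h+h_*)$ and $cg-C_\beta\le h-\phi\le Cg$. On $\partial\Omega$ we have $\phi\ge h$.*

b) *$\nabla\phi=\bar kn+O(\kappa k)$ with a scalar $\bar k\asymp k$, and $\partial_t\phi=o(k^2)$.*

c) *There are a smooth function $\mu$ and a positive semidefinite matrix field $B$ with*
$$c_\beta(\Lambda k+k^2g^{-3/2})\le\mu\le Ck^2,\qquad|\nabla\mu|\le Ck\mu,$$
$$D^2\phi=B+O(k),\qquad|B|\le C\mu,\qquad B[a\nabla\phi,a\nabla\phi]\ge c\mu k^2,$$
$$|D^3\phi|\le C\beta k\mu,\qquad\nabla\partial_t\phi=o(k\mu),\qquad\partial_t^2\phi=o(k^2\mu).$$

d) *$k|\nabla a|+|D^2a|+|\partial_ta|\le C_\beta\kappa\mu$. Where $h=h_i$, we have $|a-a_i|\le C\kappa e^{h_*-h}$.*

*Proof.* We have $F_J\ge0$ and $|F_J'|\le Cc_1\le\frac14$. The pair formed by the two largest waves gives $\phi\ge\frac12(h+h_*)$. The pair $(i,i)$ with $h_i=h$ gives $\phi\ge h-Ck|\theta|$. In the other direction, since $k\theta\ge-C$,
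$$\phi_J\le h-\tfrac14|\xi_J|+C\quad\text{for all }J,\qquad\phi_J\le\tfrac34h+\tfrac14h_*\quad\text{for }i<j. \tag{10}$$
There are at most $N^2$ terms at each point, so a) follows.

Suppose $\mathrm d(x,x_i)\ge K$ or $\mathrm d(x,x_j)\ge K$. Then (9) and $|h_i-h_j|\le C\Phi$ give $\phi_J\le\phi-\Phi/10$, provided $c_1$ is small. Thus all terms containing a derivative of a cutoff are exponentially small in $s$. They do not affect b) and c), and we omit them.

For small $c_1$, Lemma 2.1.c and (8) show that $\nabla\phi_J=k_Jn+O(\kappa k)$, where
$$k_J=\tfrac12(k_i+k_j)+O(c_1k)\asymp k,\qquad|k_J-k_{J'}|\ge ck\quad(J\ne J').$$
We now fix $c_1$. Likewise, $\nabla\xi_J$ is a multiple of $n$ of length $\asymp k$, up to $O(\kappa k)$. Put $q_J=\chi_i\chi_je^{\beta(\phi_J-\phi)}$. Then $\sum q_J=1$ and $\nabla_{x,t}\phi=\sum q_J\nabla_{x,t}\phi_J$, which proves b).

A second differentiation gives
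$$D^2\phi=B+\sum_Jq_J\big(D^2h_i+(F_J'-\tfrac12)D^2\xi_J\big), \tag{11}$$
$$B=\sum_Jq_JF_J''\,(\nabla\xi_J)^{\otimes2}+\frac\beta2\sum_{J\ne J'}q_Jq_{J'}(\nabla\phi_J-\nabla\phi_{J'})^{\otimes2}.$$
We define
$$\mu=k^2\sum_Jq_JF_J''+\beta k^2\sum_{J\ne J'}q_Jq_{J'} .$$
Since $n\cdot an=1+O(\kappa)$, each vector that is squared in $B$ has a scalar product of modulus $\asymp k^2$ with $a\nabla\phi$. This gives the second line of c).

For the lower bound on $\mu$ choose $J$ with $q_J\ge N^{-2}$. Then $\phi_J\ge\phi-C_\beta$, so (10) and a) give $|\xi_J|\le C_\beta g\le C_\beta\Phi$. Hence $F_J''\ge c_\beta(g^{-3/2}+\Phi^{-1})$, as required. In particular, $\mu\ge k$.

The bounds on $\nabla\mu$ and $D^3\phi$ follow by differentiation, using
$$|\nabla q_J|\le C\beta kq_J,\qquad|F_J'''|\le C\beta F_J'',\qquad\sum_Jq_J|D^2\phi_J|\le C\mu .$$
Formula (11) also holds for the Hessian in $(x,t)$. Together with (5) and $\mu\ge k$, it gives the bounds on the time derivatives.

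For d) write $a=a_i+\sum_{j\ne i}p_j(a_j-a_i)$, where the $p_j$ are the weights in the definition of $a$. We have $|a_j-a_i|\le C\kappa$, and the derivatives of the $a_j$ are bounded. For $j\ne i$ we have $|D^mp_j|\le Ck^me^{h_*-h}$ for $m\le2$, and $|\partial_tp_j|\le Ck^2e^{h_*-h}$. Therefore
$$k|\nabla a|+|D^2a|+|\partial_ta|\le Ck+C\kappa k^2e^{-g}\le C_\beta\kappa\mu .\qquad∎$$

**Lemma 3.2.** *The constant $\beta$ can be fixed so that all $p\in C_c^\infty(\mathcal O)$ satisfy*
$$\int\mu\,(k^2p^2+|\nabla p|^2)\,e^{2\phi}\le C\int|\partial_tp+\operatorname{div}(a\nabla p)|^2e^{2\phi}. \tag{12}$$

*Proof.* Put $v=e^\phi p$, $\Xi=a\nabla\phi$ and $m=\Xi\cdot\nabla\phi-\partial_t\phi$. Then $e^\phi(\partial_tp+\operatorname{div}(a\nabla p))=P_1v+P_2v$ with
$$P_1v=\operatorname{div}(a\nabla v)+mv,\qquad P_2v=\partial_tv-2\Xi\cdot\nabla v-(\operatorname{div}\Xi)v .$$
Integration by parts yields
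$$\begin{aligned}(P_1v,P_2v)=\int&\big(\Xi\cdot\nabla m-\tfrac12\partial_tm\big)v^2+2\sum_{i,l}(a\nabla v)_i\,\partial_i\Xi_l\,\partial_lv\\&+\big(\tfrac12\partial_ta-(\Xi\cdot\nabla)a\big)\nabla v\cdot\nabla v+v\,a\nabla v\cdot\nabla\operatorname{div}\Xi .\end{aligned}$$
By Lemma 3.1 the integrand equals $2B[\Xi,\Xi]v^2+2B[a\nabla v,a\nabla v]$, up to an error bounded by
$$(C\beta+C_\beta\kappa+o(1))\,\mu\,(k^2v^2+|\nabla v|^2).$$
The two main terms together are at least $c\mu k^2v^2$. Multiplying $P_1v$ by $\mu v$ and integrating gives
$$\int\mu|\nabla v|^2\le C\int\mu k^2v^2+C\|P_1v\|^2 .$$
Now use $\|P_1v+P_2v\|^2\ge\|P_1v\|^2+2(P_1v,P_2v)$. The error is absorbed by fixing $\beta$ small and then taking $\Lambda$ and $sT$ large. ∎

From now on $\beta$ is fixed. Let $M=d+3$ and $\phi_0=\phi-(M+1)\log g$. By (9) and Lemma 3.1,
$$-bt^2\le\phi_0\le\phi,\qquad\max\{h,\phi\}\le L/2-bt^2. \tag{13}$$
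For $f\in L^2(G\times I)$, extended by zero, we define
$$\|f\|_*=\sup_X\ k^{-2}e^{-\phi_0}[f]_X .$$
The following theorem gains two full derivatives, with a constant independent of all parameters.

**Theorem 3.3.** *There is a bounded linear map $f\mapsto z$ from $L^2(G\times I)$ to $L^2(\mathcal O)$ such that $\partial_tz-\operatorname{div}(a\nabla z)=f$ in $\mathcal O$ and, for all $X$ and $\bar p=2+4/d$,*
$$k^2[z]_X+k[\nabla z]_{X,\bar p}+[D^2z]_X+[\partial_tz]_X\le Ck^2e^\phi\|f\|_* . \tag{14}$$

*Proof.* Choose a finite set $\mathcal X\subset\overline G\times\overline I$ such that the $Q_{X'}$, $X'\in\mathcal X$, cover $\overline G\times\overline I$ with bounded overlap. It has at most $C_\Lambda s^{d+2}$ elements. For $R\ge1$ let
$$\ell_{X,R}(x',t')=\big(R^2+k(x)^2|x'-x|^2+k(x)^4|t'-t|^2\big)^{1/2}.$$
Call $X$ and $X'$ *near* if $|x-x'|\le1/\Lambda$. For near points $k(x)\asymp k(x')$. Otherwise $\ell_{X,R}(X')$ and $\ell_{X',R}(X)$ are at least $s$. Splitting the sum accordingly, we obtain for each fixed exponent $\iota$
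$$\sum_{X'\in\mathcal X}\Big(\frac{k(x')}{k(x)}\Big)^{\iota}\big(\ell_{X,1}(X')^{-M}+\ell_{X',1}(X)^{-M}\big)\le C_\iota . \tag{15}$$

Fix $X'\in\mathcal X$. Put $k'=k(x')$ and $\ell=\ell_{X',R_0g(X')}$ with a large constant $R_0$. We claim that (12) remains true with the weight $e^{2\phi}\ell^{-2M}$. To see this, apply (12) to $\ell^{-M}p$. The commutator is bounded by
$$C\ell^{-M}\,\frac{k'}\ell\,\big(|\nabla p|+(k+k')|p|\big).$$
At points near $X'$ we have $g\le C\ell$, and hence $\mu\ge ck^2\ell^{-3/2}\ge cR_0^{1/2}(k'/\ell)^2$. At the other points $k'/\ell\le\Lambda$ and $k'\le C_\Lambda k$, while $\mu\ge k\to\infty$. In both cases the commutator can be absorbed, which proves the claim.

Partition $G\times I$ into sets contained in the $Q_{X'}$, and split $f=\sum f_{X'}$ accordingly. The claim and the Riesz representation theorem give solutions $z_{X'}$ in $\mathcal O$ with right-hand side $f_{X'}$. They depend linearly on $f$ and satisfy
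$$\int z_{X'}^2e^{-2\phi}\ell^{2M}\le C\int\frac{f_{X'}^2}{\mu k^2}e^{-2\phi}\ell^{2M}\le C|Q_{X'}|\,\|f\|_*^2 .$$
In the last step we used that $\mu\ge ck^2g^{-3/2}$ and $\ell\le Cg$ on $Q_{X'}$.

By (15), the $L^2$-mean of $z=\sum z_{X'}$ over $2Q_X$ is at most $Ce^\phi\|f\|_*$. After rescaling $2Q_X$ to unit size, $a$ is uniformly Lipschitz. Interior parabolic regularity and the embedding $L^\infty(L^2)\cap L^2(H^1)\subset L^{\bar p}$, applied to $\nabla z$, give (14). ∎

## 4 Approximate controllability with an explicit cost

We now turn $Y+z$ into a controlled solution of (2). Let $\|f\|_*\le r\le1$, and let $z$ be given by Theorem 3.3. Define
$$E=A'(\nabla Y+\nabla z)-\sum_j\chi_ja_j\nabla Y_j-a\nabla z,\qquad E_0=-\sum_j\nabla\chi_j\cdot a_j\nabla Y_j .$$
By (7),
$$\partial_t(Y+z)-\operatorname{div}\big(A'(\nabla Y+\nabla z)-E\big)=f+E_0\quad\text{in }\mathcal O. \tag{16}$$

**Lemma 4.1.** *There is a constant $\vartheta\in(0,1)$ such that $[E]_X+k^{-1}[E_0]_X\le C(\kappa+r^{1+\vartheta})\,ke^{\phi_0}$ for all $X$.*

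*Proof.* At a given point choose $i$ with $h_i=h$. Put $P=\alpha n_i$ and $q=\nabla Y+\nabla z-P$. By (6) and (8),
$$|\nabla Y-P|+\Big|a_i\nabla Y-\sum_j\chi_ja_j\nabla Y_j\Big|+k^{-1}|E_0|\le C\kappa ke^{h_*}.$$
Since $A$ is even, $A'(P)=a_iP$ and $A''(P)=a_i$ whatever the sign of $\alpha\ne0$. We use Taylor's formula if $|q|\le|P|/2$, and Lipschitz continuity otherwise. For any $\vartheta\in(0,1)$ this gives
$$|A'(P+q)-a_i(P+q)|\le C|q|^{1+\vartheta}|\alpha|^{-\vartheta}.$$
With Lemma 3.1.d we conclude that
$$|E|\le C|q|^{1+\vartheta}|\alpha|^{-\vartheta}+C\kappa ke^{h_*}+C\kappa e^{-g}|\nabla z| .$$

Lemma 3.1.a gives $h_*\le\phi-(g-1)/2$. Hence $[q]_{X,\bar p}\le C(\kappa+r)ke^\phi$ by (14). Fix $\vartheta$ so small that $(1+\vartheta)/\bar p+2N\vartheta\le\frac12$. Hölder's inequality and Lemma 2.3 then yield
$$\big[|q|^{1+\vartheta}|\alpha|^{-\vartheta}\big]_X\le C(\kappa+r)^{1+\vartheta}ke^{\phi}e^{-\vartheta(h-\phi)} .$$
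All terms are thus bounded by $C(\kappa+r^{1+\vartheta})ke^{\phi-cg}$, and $e^{-cg}\le Cg^{-M-1}$. ∎

Let $\chi\in C^\infty(\overline\Omega;[0,1])$ vanish near $\overline{\omega_0}$ and equal $1$ outside $\omega_1$. Put
$$Z=\chi(Y+z),\qquad u_1=\partial_tZ-\operatorname{div}(A'(\nabla Z)-\chi E)-f-\chi E_0 .$$
By (16), $u_1$ is supported in $\overline{\omega_1}$. Powers of $s$ are negligible against $e^{L/2}$, and $bT^2=8L$. Hence (13), (14) and Lemma 2.2 give
$$\|u_1\|\le e^L,\qquad\|Z(\pm T)\|\le e^{-7L}. \tag{17}$$

The function $Z$ does not satisfy the boundary condition. Put $E_1=(A'(\nabla Z)-E)\cdot\nu$ on $\partial\Omega$. By (14), the trace theorem and $h\le\phi$ on $\partial\Omega$,
$$\int_{Q_X\cap(\partial\Omega\times I)}E_1^2\le Ck^3e^{2\phi}|Q_X| . \tag{18}$$
This defect is not small. We move it into the interior, where the weight is larger, by a damping that vanishes in a boundary strip.

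Let $k_0=\Lambda s$. For a large number $R$ let $\Omega_R=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<R/k_0\}$. With a large constant $C_1$ define
$$V=0\ \text{ on }\Omega_R,\qquad V=C_1k^2\ \text{ on }G\setminus\Omega_R,\qquad V=s^3\ \text{ on }\omega_0 .$$
By monotonicity [16] there is a unique $w$ with $w(-T)=0$ such that, for all $\eta\in H^1(\Omega)$,
$$\langle\partial_tw,\eta\rangle+\big(A'(\nabla Z+\nabla w)-A'(\nabla Z),\nabla\eta\big)+(Vw,\eta)=-(\chi E_0,\eta)-(\chi E,\nabla\eta)-\int_{\partial\Omega}E_1\eta . \tag{19}$$

**Lemma 4.2.** *Let $R$ be large and let $\Lambda$ be large depending on $R$. Then, with constants $C_2,c_2>0$ independent of $R$ and $r$,*
$$\|1_GVw\|_*\le R^{C_2}\big(\kappa+r^{1+\vartheta}+e^{-c_2R}\big),\qquad\|Vw\|\le e^L,\qquad\|w(T)\|\le e^{-7L}.$$

*Proof.* Let $\pi$ project $\overline{\Omega_R}$ along the normals onto its inner edge, and let it be the identity on the rest of $\overline G$. Put $\phi_1(x,t)=\phi_0(\pi(x),t)$. We extend $\phi_1+bt^2$ to $\omega_0$ by radial projection onto $\partial\omega_0$ and a cutoff near the centre. Then $\phi_1\le L/2-bt^2$ on all of $\Omega$.

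In $\Omega_R$ we have $g\le CR$, and $\phi$ increases along inner normals at a rate of at least $ck_0$. Hence
$$e^{\phi_0-\phi_1}\le R^C\ \text{ on }G,\qquad e^{\phi-\phi_1}\le R^Ce^{-c_2R}\ \text{ on }\partial\Omega . \tag{20}$$
The tangential derivatives of $\phi$ and $g$ on the inner edge are $O(\kappa k)$. So $|\nabla\phi_1|\le C\kappa k$ in $\Omega_R$.

Fix $X$ and put $H=\phi_1+M\log\ell_{X,R^3}$. We distinguish points near $X$ from the others, as before. For $\kappa^2\le R^{-3}$ this gives
$$|\nabla H|^2+|\partial_tH|\le\begin{cases}Ck^2R^{-3}&\text{in }\Omega_R,\\ Ck^2&\text{in }G,\\ C_\Lambda s^2&\text{in }\omega_0.\end{cases} \tag{21}$$
Let $\tilde w=e^{-H}w$ and
$$\mathcal N^2=\|\tilde w(T)\|^2+\int_{\Omega\times I}|\nabla\tilde w|^2+V\tilde w^2 .$$
The Poincaré and trace inequalities along the normals give
$$\int_{G\times I}k^2\tilde w^2+k_0\int_{\partial\Omega\times I}\tilde w^2\le CR^2\mathcal N^2. \tag{22}$$

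Now test (19) with $e^{-2H}w$. Since $A'$ is strongly monotone and Lipschitz continuous, the left side is at least
$$\tfrac12\|\tilde w(T)\|^2+\int c|\nabla\tilde w|^2+\big(V-C|\nabla H|^2-|\partial_tH|\big)\tilde w^2 .$$
By (21) and (22) this is at least $c\mathcal N^2$, if $C_1$ and $R$ are large. We estimate the right side with (22) and obtain
$$\mathcal N^2\le CR^2\Big(\int_{G\times I}(|E|^2+k^{-2}E_0^2)e^{-2H}+k_0^{-1}\int_{\partial\Omega\times I}E_1^2e^{-2H}\Big).$$
Summing over the cylinders $Q_{X'}$ with Lemma 4.1, (15), (18) and (20) gives
$$\mathcal N^2\le R^C\big(\kappa+r^{1+\vartheta}+e^{-c_2R}\big)^2k(x)^2|Q_X| .$$

On the part of $Q_X$ over $G\setminus\Omega_R$ we have $e^H\le CR^{3M}e^{\phi_0}$. This proves the first estimate. The other two follow because $\mathcal N$ and $\ell_{X,R^3}$ are bounded by powers of $s$, and $\phi_1\le L/2-bt^2$. ∎

We can now prove the estimate on which all later results rest.

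**Theorem 4.3.** *Let Assumptions 1.1.a hold. There is $C_*\ge1$ with the following property. Let $0<T\le1$, $L\ge C_*/T$, $y_0\in L^2(\Omega)$ and $y_1\in H^1(\Omega)$, and put $\mathcal A=\|y_0\|+\|y_1\|_{H^1}$. Then there is a control supported in $\overline{\omega_1}$ such that the solution of (2) satisfies*
$$\|u\|\le e^{5L}\mathcal A,\qquad\|y(T)-y_1\|\le e^{-L}\mathcal A+C\sqrt T\,\|\nabla y_1\| .$$

*Proof.* After halving $T$ we may work on $I=(-T,T)$, with initial time $-T$. By homogeneity we may assume $\mathcal A=e^{-3L}$.

We choose the parameters in the following order. First take $R$ so large that $r=e^{-c_2R/2}$ satisfies $R^{C_2}(r^{1+\vartheta}+r^2)\le r/4$. Then take $\Lambda$ so large that all preceding results apply and $R^{C_2}\kappa\le r/4$. Now $s$ is determined by $L$, and $sT$ is as large as we wish if $C_*$ is large.

The set $\mathcal K=\{f:\|f\|_*\le r\}$ is closed, bounded and convex in $L^2(G\times I)$. For $f\in\mathcal K$ let $Z$ and $w$ be as above. To restore the initial condition, put $V_1(t)=s^21_{\{|t|<T/2\}}$. Let $v$ be the solution of
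$$\langle\partial_tv,\eta\rangle+\big(A'(\nabla(Z+w+v))-A'(\nabla(Z+w)),\nabla\eta\big)+V_1(v-y_1,\eta)=0\quad\forall\eta\in H^1(\Omega)$$
with $v(-T)=y_0-Z(-T)$. Testing with $v-y_1$ gives
$$\frac d{dt}\|v-y_1\|^2+2V_1\|v-y_1\|^2\le C\|\nabla y_1\|^2 .$$
Since $s^2T\ge4L$, it follows that
$$\sup_t\|v(t)-y_1\|\le Ce^{-3L},\qquad\|v(T)-y_1\|\le2e^{-7L}+C\sqrt T\|\nabla y_1\| . \tag{23}$$

Define
$$\mathcal T(f)=1_G\big(Vw+V_1(v-y_1)\big).$$
By (13), $\phi_0\ge-2L$ for $|t|\le T/2$. So (23) gives $\|1_GV_1(v-y_1)\|_*=o(1)$. Together with Lemma 4.2, this shows that $\mathcal T$ maps $\mathcal K$ into itself.

The map $\mathcal T$ is continuous by Theorem 3.3 and the energy estimates. Moreover, $w$ and $v$ stay bounded in $L^2(I;H^1)\cap H^1(I;(H^1)')$, so $\mathcal T(\mathcal K)$ is relatively compact. Schauder's theorem yields a fixed point $f$.

Adding the equations for $Z$, $w$ and $v$, we see that $y=Z+w+v$ solves (2) with the natural boundary condition and $y(-T)=y_0$. The control is
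$$u=u_1+f-Vw-V_1(v-y_1)=u_1-1_{\omega_0}\big(Vw+V_1(v-y_1)\big).$$
It is supported in $\overline{\omega_1}$. By (17), (23) and Lemma 4.2 we have $\|u\|\le3e^L$ and $\|y(T)-y_1\|\le4e^{-7L}+C\sqrt T\|\nabla y_1\|$. These bounds imply the assertion. ∎

## 5 Exact controllability

For $y_1=0$, the cost in Theorem 4.3 is a fixed power of the inverse accuracy. This permits the time iteration of Lebeau and Robbiano [15], with geometric time steps as in Miller [20]. See [21] for a survey.

**Theorem 5.1.** *Let Assumptions 1.1.a hold. For every $T>0$ and $y_0\in L^2(\Omega)$ there is a control such that the solution of (2) satisfies*
$$y(T)=0,\qquad\|u\|\le e^{C(1+1/T)}\|y_0\|,$$
*where $C$ depends only on $\Omega$, $\omega$ and $\gamma$. Moreover, the states reachable from $y_0$ at time $T$ are dense in $L^2(\Omega)$.*

*Proof.* We may assume $T\le1$. Divide $(0,T)$ into consecutive intervals of length $T_j=\frac T7(\frac67)^j$, $j\ge0$. On the $j$-th interval apply Theorem 4.3 with $y_1=0$ and $L_j=C_*/T_j$.

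We have $\sum_{i<j}L_i=6(L_j-L_0)$. So the state at the start of the $j$-th interval has norm at most $e^{-6(L_j-L_0)}\|y_0\|$, and the control on that interval has norm at most $e^{6L_0-L_j}\|y_0\|$. The latter bounds sum to at most $e^{C/T}\|y_0\|$. Since $y\in C([0,T];L^2)$, we obtain $y(T)=0$.

For the density let $y_1\in H^1(\Omega)$. Take $u=0$ until time $T-T'$, and then apply Theorem 4.3 with $T'$ small and $L$ large. ∎

To include the potential we need bounded states. We use two standard estimates. By testing with truncations, two solutions of the Finsler heat equation with right-hand sides $f$ and $\tilde f$ satisfy
$$\|y(t)-\tilde y(t)\|_\infty\le\|y(0)-\tilde y(0)\|_\infty+\int_0^t\|f-\tilde f\|_\infty . \tag{24}$$
For $u=0$ and $t\le1$, Moser's iteration gives
$$\|y(t)\|_\infty\le Ct^{-d/4}\|y(0)\| . \tag{25}$$

**Lemma 5.2.** *Let $m=16+9d$. For $0<T\le1$, $L\ge C/T$ and $y_0\in L^\infty(\Omega)$ there is a control for (2) with*
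$$\|u\|_{L^2(0,T;L^\infty)}\le e^{mL}\|y_0\|_\infty,\qquad\|y(T)\|_\infty\le e^{-2L}\|y_0\|_\infty .$$

*Proof.* Apply Theorem 4.3 on $(0,T/2)$ with $y_1=0$ and with $3L$ in place of $L$. Mollify the control in space at the scale $e^{-18L}$. The result is supported in $\omega$, and its norm in $L^2(L^\infty)$ is at most $Ce^{(15+9d)L}\|y_0\|$.

Mollification changes the control by at most $Ce^{-3L}\|y_0\|$ in $L^2((H^1)')$. The energy estimate therefore gives $\|y(T/2)\|\le Ce^{-3L}\|y_0\|$. Take $u=0$ on $(T/2,T)$ and use (25). ∎

From here on, constants may also depend on $\varepsilon$ and $\psi$. The next theorem applies in particular to $\psi(y)=\frac14(1-y^2)^2$ and $\bar y=\pm1$.

**Theorem 5.3.** *Let Assumptions 1.1 hold and let $\bar y\in\mathbb R$ satisfy $\psi'(\bar y)=0$. For every $T>0$ there are $\varrho_T,C_T>0$ such that, whenever $\|y_0-\bar y\|\le\varrho_T$, there is a control for (1) with*
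$$y(T)=\bar y,\qquad\|u\|\le C_T\|y_0-\bar y\| .$$

*Proof.* We may assume $T\le1$. Since $\psi'(y)(y-\bar y)\ge-C_\psi(y-\bar y)^2$, estimate (25) also holds for $y-\bar y$ when $y$ is an uncontrolled solution of (1). After waiting half of the time, it therefore suffices to treat data for which $\eta_0=\|y_0-\bar y\|_\infty$ is small.

Put $\tilde y=\exp(t\psi''(\bar y)/\varepsilon^2)(y-\bar y)$. By homogeneity of $A'$, equation (1) becomes
$$\partial_t\tilde y-\operatorname{div}A'(\nabla\tilde y)=\tilde u1_\omega+\mathcal R(t,\tilde y),\qquad|\mathcal R(t,\tilde y)|\le C\tilde y^2\ \text{ for }|\tilde y|\le1,$$
with a rescaled control $\tilde u$.

Let $\bar m=2m+3$ and $q=\bar m/(\bar m+1)$. Put $T_j=(1-q)q^jT$ and $L_j=L_0q^{-j}$, with $L_0T$ large. Then $\bar m(L_{j+1}-L_j)=L_j$. Suppose $\eta_0\le e^{-\bar mL_0}$, and let $\eta_j$ be the $L^\infty$-norm of $\tilde y$ at the start of the $j$-th interval. We show by induction that one can achieve
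$$\eta_j\le e^{-\bar m(L_j-L_0)}\eta_0\le e^{-\bar mL_j}.$$

On the $j$-th interval use the control from Lemma 5.2, and let $\hat y$ be the corresponding solution of (2). By (24), $|\hat y|\le2e^{mL_j}\eta_j$. Truncate the argument of $\mathcal R$ at the level $3e^{mL_j}\eta_j$. By (24), the solution of the truncated equation differs from $\hat y$ by at most
$$Ce^{2mL_j}\eta_j^2\le Ce^{-3L_j}\eta_j .$$
So the truncation is inactive, and this solution is $\tilde y$. We obtain
$$\eta_{j+1}\le(e^{-2L_j}+Ce^{-3L_j})\eta_j\le e^{-L_j}\eta_j,$$
which completes the induction.

The controls have norms at most $e^{mL_j}\eta_j\le e^{\bar mL_0-L_j}\eta_0$ in $L^2(L^\infty)$. These bounds are summable, and $\eta_j\to0$ gives $y(T)=\bar y$. ∎

If the double well is continued quadratically outside a bounded interval, no smallness is needed. Every shape can then be approximated, and one pure phase can be switched exactly into the other, in arbitrarily short time.

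**Theorem 5.4.** *Let Assumptions 1.1 hold, and suppose that $\psi'(y)-c_\infty y$ is bounded on $\mathbb R$ for some constant $c_\infty$. Let $T>0$ and $y_0\in L^2(\Omega)$. Then the states of (1) reachable from $y_0$ at time $T$ are dense in $L^2(\Omega)$. They include every constant $\bar y$ with $\psi'(\bar y)=0$.*

*Proof.* Let $y_1\in H^1(\Omega)$ and take $u=0$ until time $T-T'$. On $(T-T',T)$ the function $\exp(c_\infty(t-T)/\varepsilon^2)y$ solves (2) with an additional right-hand side that is bounded independently of the control. By Theorem 4.3 with large $L$, and by (24), we can achieve
$$\|y(T)-y_1\|\le CT'+C\sqrt{T'}\|\nabla y_1\| .$$
This proves the density. To reach $\bar y$, approach it during $(0,T/2)$ and then apply Theorem 5.3. ∎

**Remark 5.5.** For the quartic potential, the smallness condition in Theorem 5.3 cannot be dropped. The obstruction is classical for the Laplacian, see [11] and the references there. Let $\zeta\ne0$ be a cutoff function in $\Omega$ that vanishes on $\omega$. Testing (1) with $\zeta^4(y+1)$ gives $\frac d{dt}\int\zeta^4(y+1)^2\le C$, independently of $u$. Hence $+1$ cannot be reached from $-1$ in short time.

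## 6 Convergence of regularized optimal controls to exact controls

We return to problem (3), now with controls in $\omega$ and a constant target $y_\Omega=\bar y$. For the anisotropies of [2], Blank and Meisinger replace $\gamma$ by $\sum_l\sqrt{p^TG_lp+\delta}$. By [3, Lemma 4.1], the resulting fluxes $A_\delta'$ are Lipschitz continuous and strongly monotone, uniformly in $\delta\ge0$, and $|A_\delta'-A'|\le C\sqrt\delta$.

Let $y^\delta(u)$ and $y(u)$ be the states belonging to $A_\delta$ and $A$. As in [3, Theorem 3.1], testing the difference of the equations and applying Gronwall's lemma gives
$$\|y^\delta(u)(T)-y(u)(T)\|\le C_T\sqrt\delta\qquad\text{for all }u. \tag{26}$$

**Corollary 6.1.** *Let $y_0\in H^1(\Omega)$ with $\psi(y_0)\in L^1(\Omega)$, and assume that Theorem 5.3 or Theorem 5.4 applies to $y_0$ and $\bar y$. Let $u_{\lambda,\delta}$ be global minimizers of (3) for the regularized state equation. If $\lambda\to0$ and $\delta/\lambda\to0$, then*
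$$\|y(u_{\lambda,\delta})(T)-\bar y\|=o(\sqrt\lambda).$$
*Moreover, a subsequence of $u_{\lambda,\delta}$ converges strongly to a control that steers the unregularized equation (1) exactly to $\bar y$ and has minimal norm among all such controls.*

*Proof.* For bounded controls the states are bounded in $L^\infty(H^1)\cap H^1(L^2)$, and hence relatively compact in $C([0,T];L^2)$. The energy estimate for differences then shows that $u\mapsto y(u)(T)$ maps weakly convergent sequences to strongly convergent ones. The same holds for $y^\delta$, so minimizers exist.

By Section 5 there are exact controls. For each exact control $\hat u$, optimality and (26) give
$$\frac\varepsilon\lambda\|y^\delta(u_{\lambda,\delta})(T)-\bar y\|^2+\|u_{\lambda,\delta}\|^2\le\|\hat u\|^2+C_T\frac\delta\lambda . \tag{27}$$
Hence a subsequence converges weakly to some $\bar u$. By (26) and (27), $\bar u$ is an exact control and $\|\bar u\|\le\|\hat u\|$.

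Now take $\hat u=\bar u$ in (27). The norms of the controls converge, so the convergence is strong, and the first term in (27) tends to zero. This argument applies to every subsequence. Together with (26), it gives the stated rate. ∎
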